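\documentclass[pre,preprint,nofootinbib,floatfix]{revtex4-1}

\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}
\usepackage[inline]{enumitem}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\range}{range}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\begin{document}

\title{How Much Faster is ADMM than Gradient Descent Without Symmetry?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For consensus over an undirected graph, the convergence time of the optimally
tuned Alternating Direction Method of Multipliers (ADMM) is at most of the order
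of the square root of that of Gradient Descent (GD). We determine what replaces
this law when the problem has no symmetry and no objective function. Our setting
is an arbitrary monotone inclusion with one cocoercive term, which includes
consensus over balanced directed graphs and many saddle point problems. If GD
halves the distance to the solution set in $\HH$ iterations, we prove that ADMM
with a fixed penalty halves its own error in $O(\HH^{2/3})$ iterations. No strong
monotonicity is assumed. The exponent $2/3$ is sharp: on a family of directed
graphs of bounded degree, no penalty and no relaxation parameter do better. More
precisely, we find the worst case convergence time, up to a constant factor, as a
function of the penalty and of a sector constant $K$ that measures asymmetry.
After tuning it is $\min\{\sqrt{K\HH},\HH^{2/3}\}$, and on a directed graph the
role of $K$ is played by the length of the cycles. Finally, we show that
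restarted anchoring restores the square root on every problem in the class.
\end{abstract}

\maketitle

\section{Introduction}

The Alternating Direction Method of Multipliers (ADMM) and Gradient Descent (GD)
are two standard ways of solving a problem whose terms are spread over a network
\cite{Boyd}. An ADMM agent solves a small local problem at each step, while a GD
agent only evaluates a gradient. One would like to know how many iterations the
extra work saves.

Fran\c ca and Bento proposed an answer. They related ADMM to a lifting of the
Markov chain behind GD \cite{FBLift}. Since a lifting can reduce a mixing time to
about its square root \cite{CLP}, they conjectured that the optimally tuned
asymptotic rates obey
\begin{equation}\label{eq:conj}
1-\tau_A^\star \ge c\,\sqrt{1-\tau_G^\star}.
\end{equation}
They then proved this for the objective $\frac12\sum_{(i,j)\in\E}(z_i-z_j)^2$ over
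an undirected graph, and asked for an extension to more general settings
\cite{FBTop}. Their proof computes the spectrum of ADMM from that of a reversible
random walk.

Neither algorithm needs reversibility, linearity, or even an objective function.
A natural class on which both converge consists of the problems
\begin{equation}\label{eq:problem}
\mbox{find $x\in\mathbb{R}^p$ such that}\quad 0\in F(x)+M(x),
\end{equation}
where $M$ is maximal monotone and $F$ is cocoercive, that is,
\begin{equation}\label{eq:coco}
\ip{F(x)-F(x')}{x-x'}\ge \frac1L\,\|F(x)-F(x')\|^2
\qquad\mbox{for all $x,x'$}.
\end{equation}
We assume throughout that the solution set $\Z$, which is closed and convex, is
not empty. In convex minimization $F$ is the gradient of the smooth terms, and $M$
accounts for regularizers and consensus constraints. In a saddle point problem $M$
may also contain the bilinear coupling. In consensus over a directed graph $F$
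collects the pieces of a nonsymmetric Laplacian. In this generality GD is also
called forward--backward splitting, and ADMM is Douglas--Rachford splitting
\cite{LionsMercier,EB}. Our goal is to find the speedup that ADMM guarantees over
GD on \emph{every} instance of \eqref{eq:problem}.

To make this precise, define the \emph{convergence time} $\HH$ of an iteration as
the smallest integer $t\ge1$ such that, from any initial state, $t$ steps reduce
the distance to the set of fixed points by at least one half. We write $\HH_A$ for
ADMM and $\HH_G$ for GD, and a star denotes the minimum over the parameters. For a
convergent linear iteration, the asymptotic rate $\tau$ is the largest modulus of
an eigenvalue different from $1$. Passing to the quotient by the fixed points
gives $\tau^{\HH}\le1/2$, so
\begin{equation}\label{eq:Htau}
\HH\ge \frac{1}{2(1-\tau)} .
\end{equation}
For symmetric matrices the two sides have the same order. Without symmetry $\tau$
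can miss a long transient, which is why the analogue of $\HH$ is used for
nonreversible Markov processes \cite{EberleLorler}. Our upper bounds are stated in
terms of $\HH$, and our lower bounds hold already for $(1-\tau)^{-1}$.

The square root law would read $\HH_A^\star\le C\sqrt{\HH_G^\star}$. We show that
it is false for \eqref{eq:problem}, even for consensus over directed graphs of
bounded degree, and that the correct law is
\begin{equation}\label{eq:law}
\HH_A^\star\le C\,(\HH_G^\star)^{2/3}.
\end{equation}
Thus ADMM always gives a polynomial speedup, but the exponent $1/2$ depends on
symmetry. The tuning rule changes as well. If only the sum $F+M$ is
$\mu$-strongly monotone and $\kappa=L/\mu$, the familiar penalty $\sqrt{\mu L}$
gives a worst case time of order $\kappa^{3/4}$, while the penalty
$\mu^{1/3}L^{2/3}$ gives $\kappa^{2/3}$.

Section~\ref{sec:related} reviews earlier results, and Section~\ref{sec:admm}
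defines the two algorithms and their form on a directed graph. Our contributions
follow:
\begin{enumerate*}[label=(\roman*)]
\item in Section~\ref{sec:time} we bound $\HH_A$ in terms of $\HH_G$, the penalty,
and a measure of asymmetry;
\item in the same section we construct directed graphs that attain this bound for
all penalties at once;
\item in Section~\ref{sec:gd} we deduce \eqref{eq:law}, its optimality and the
tuning rule, and we show that anchoring recovers the square root.
\end{enumerate*}
All proofs are given in the appendices.

\section{Related Work}
\label{sec:related}

The closest work is that of Fran\c ca and Bento \cite{FBLift,FBTop,FBSurvey}. It
gives exact formulas for one symmetric quadratic problem, whereas our results hold
up to constants for all instances of \eqref{eq:problem}. Other studies of how
topology affects ADMM, such as \cite{Shi,Iutzeler}, concern minimization over
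undirected networks.

Tight linear rates for Douglas--Rachford splitting are known when one of the two
operators is \emph{by itself} strongly monotone. See \cite{GB} for convex
functions, \cite{Giselsson,MV,OSPEP} for monotone operators, \cite{HSS} for
nonsymmetric linear systems, and \cite{BR,BRT} for recent refinements. Under that
assumption and cocoercivity, the tuned convergence time is of order $\sqrt\kappa$
whether or not the operators are gradients \cite{Giselsson}. This might suggest
that symmetry is irrelevant. On a factor graph, however, neither operator need be
strongly monotone. Coercivity comes from the way the terms are connected, and
these theorems do not apply. Our lower bound shows that their conclusion then
fails too.

Without strong monotonicity, linear convergence is usually derived from an error
bound for the fixed point residual \cite{LFP,AZ,DLY}. The convergence time obtained
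in this way is the square of the error bound constant. We will see that this
constant is $O(\sqrt{\HH_G})$ after tuning, so this route only gives
$\HH_A=O(\HH_G)$. We know of no earlier bound that is sublinear in $\HH_G$ for the
class \eqref{eq:problem}, or sublinear in $\kappa$ when only the sum is strongly
monotone. It is known that restarts, combined with averaging or with Halpern's
anchoring, avoid the squaring \cite{ParkRyu,Fercoq,DLY}. Theorem~\ref{th:anchor}
uses this idea, and its new ingredient is the size of the error bound constant.

Our proofs adapt several older techniques. Comparing two discretizations of one
monotone flow is classical \cite{CL,Kobayashi}, and so is bounding a resolvent step
by the displacement of a trajectory \cite{Plant}. ADMM is known to approximate a
gradient flow when the penalty is large \cite{FRV}. We need a comparison when the
penalty is small, so that one step of ADMM stands for many steps of GD. Pairing an
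iterate with a time shifted one, as in Lemma~\ref{th:displacement}, goes back to
Zames and Falb \cite{ZF}. Our measure of asymmetry is a nonlinear form of the sector
condition for Markov processes, whose relation to short cycles is well known
\cite{KLO,Mathieu}. It is close in spirit to angle boundedness \cite{BB}.

\section{Distributed ADMM on Directed Networks}
\label{sec:admm}

We use standard facts on monotone operators from \cite{BC}. The resolvent
$(I+\lambda M)^{-1}$, $\lambda>0$, of a maximal monotone operator is everywhere
defined and nonexpansive. A cocoercive map $F$ is maximal monotone, and so is
$F+M$.

With step size $0<\alpha\le 2/L$, GD for problem \eqref{eq:problem} is
\begin{equation}\label{eq:gd}
y^{t+1}=(I+\alpha M)^{-1}\big(y^t-\alpha F(y^t)\big).
\end{equation}
This map is nonexpansive and its set of fixed points is $\Z$. Over-relaxed ADMM,
with penalty $\rho>0$ and relaxation $\gamma\in(0,2)$, acts on a vector of messages
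$n\in\mathbb{R}^p$ by
\begin{equation}\label{eq:admm}
x^t=(I+\rho^{-1}F)^{-1}n^t,\qquad
s^t=(I+\rho^{-1}M)^{-1}(2x^t-n^t),\qquad
n^{t+1}=n^t-\gamma\,(x^t-s^t).
\end{equation}
To each state $n$ we attach $x$ and $s$ as above, together with
\begin{equation}\label{eq:uwR}
u=n-x=\rho^{-1}F(x),\qquad w=x-u-s\in\rho^{-1}M(s),\qquad R(n)=x-s=u+w .
\end{equation}
We call $R$ the residual. The following facts are standard.

\begin{lemma}\label{th:basic}
The map $F$ takes a single value $F^\star$ on $\Z$, and the fixed points of
\eqref{eq:admm} form the set $\Z+F^\star/\rho$. Let $\delta$ denote the difference
between the quantities attached to two states, and let $n^+=n-\gamma R(n)$. Then
\begin{equation}\label{eq:basic}
\|\delta n^+\|^2=\|\delta n\|^2-\gamma(2-\gamma)\|\delta R\|^2
-2\gamma\big(\ip{\delta u}{\delta x}+\ip{\delta w}{\delta s}\big),
\end{equation}
where $\ip{\delta u}{\delta x}\ge(\rho/L)\|\delta u\|^2$ and
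$\ip{\delta w}{\delta s}\ge0$. Moreover,
$\ip{\delta R}{\delta n}\ge\|\delta R\|^2$ and
$\|\delta x\|^2+\|\delta u\|^2\le\|\delta n\|^2$.
\end{lemma}

In particular, the distance from $x^t$ to $\Z$ is at most the distance from $n^t$
to the fixed points.

We say that a monotone operator has \emph{sector constant} $K\ge1$ if any three
points $(x_i,f_i)$, $i=0,1,2$, of its graph satisfy
\begin{equation}\label{eq:sector}
\ip{f_1-f_0}{x_2-x_0}\le K\big(\ip{f_1-f_0}{x_1-x_0}+\ip{f_2-f_0}{x_2-x_0}\big).
\end{equation}
Problem \eqref{eq:problem} has sector constant $K$ if both $F$ and $M$ do. The value
$K=\infty$ means that nothing is assumed.

Our main example is consensus over a connected directed graph $\G=(\V,\E)$ that is
balanced, meaning that in-degrees equal out-degrees. Its edges can be partitioned
into directed cycles, and we fix any such partition. An undirected edge counts as a
cycle of length two. Each cycle $a$ is a function node of the factor graph, and it
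holds a copy of the variable $z_i$ for each vertex $i$ that it visits. Let $S$ be
the $0/1$ matrix that sends $z\in\mathbb{R}^{\V}$ to the vector of all copies. Let
$Q$ be block diagonal with blocks
\begin{equation}\label{eq:Qa}
Q_a=c_a(I-C_a),
\end{equation}
where $C_a$ is the cyclic shift along $a$ and $c_a\in(0,1]$ is a weight. Take
$F=Q$, and let $M$ be the normal cone of $\range S$. Since
$\|(I-C_a)x\|^2=2\ip{(I-C_a)x}{x}$, condition \eqref{eq:coco} holds with $L=2$.

Problem \eqref{eq:problem} now reads $x=Sz$ and $\LL z=0$, where $\LL=S^\top QS$ is
the directed Laplacian. Its solutions are the constant vectors. With $\D=S^\top S$,
the two algorithms become
\begin{equation}\label{eq:graphalgs}
z^{t+1}=(I-\alpha\D^{-1}\LL)z^t,\qquad
n^{t+1}=T_An^t,\quad T_A=I-\gamma(A+B-2BA),
\end{equation}
where $y^t=Sz^t$ for $t\ge1$, $A=(I+\rho^{-1}Q)^{-1}$ and $B=S\D^{-1}S^\top$. For
unit weights, $\W=I-\D^{-1}\LL$ is the random walk on $\G$, and GD is its lazy
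version. If in addition all cycles have length two, $T_A$ is exactly the matrix
studied in \cite{FBTop}. Each function node solves a cyclic bidiagonal system, so
one iteration of either algorithm costs $O(|\E|)$ arithmetic operations.

\begin{lemma}\label{th:constants}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The subdifferential of a convex function has sector constant $1$. Consensus
with cycles of length at most $g$ has sector constant $\max\{1,g/4\}$.
\item Let $\Pi$ be the projection onto $\Z$. Suppose that, for some $0<\mu\le L$,
\begin{equation}\label{eq:growth}
\ip{f}{y-\Pi y}\ge\mu\|y-\Pi y\|^2\qquad\mbox{whenever $f\in F(y)+M(y)$}.
\end{equation}
Then GD with $\alpha=1/L$ has $\HH_G\le CL/\mu$, for a universal constant $C$.
\end{enumerate}
\end{lemma}

Condition \eqref{eq:growth} holds if $F+M$ is $\mu$-strongly monotone. For consensus
with unit weights, it holds with $\mu$ equal to the spectral gap of the symmetrized
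random walk. Both lemmas are proved in Appendix~\ref{app:prelim}.

\section{Computing the Convergence Time of ADMM}
\label{sec:time}

The answer is expressed through the function
\begin{equation}\label{eq:Psi}
\Psi(\beta,\HH,K)=\beta\HH+\frac1\beta+
\min\bigg\{\Big(\frac{\HH}{\beta}\Big)^{1/2},\
\Big(\frac{K^2\HH}{\beta}\Big)^{1/3}\bigg\}.
\end{equation}
The next theorem is our main result, and it is proved in Appendix~\ref{app:upper}.

\begin{theorem}[Convergence time of ADMM]\label{th:upper}
Consider any problem \eqref{eq:problem}, with sector constant $K\in[1,\infty]$.
Suppose that GD has a finite convergence time $\HH_G$ for some step size
$0<\alpha\le2/L$. Then, for all $0<\rho\le L$ and $\gamma\in(0,2)$,
\begin{equation}\label{eq:upper}
\HH_A\le C\,\Psi(\rho/L,\HH_G,K),
\end{equation}
where $C$ depends only on $\gamma$.
\end{theorem}

Let us explain the three terms informally. When $\gamma=1$, the updates
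\eqref{eq:admm} imply
\begin{equation}\label{eq:euler}
\rho\,(x^{t}-x^{t+1})\in F(x^{t+1})+M(s^t),\qquad s^t-x^{t+1}=u^{t+1}-u^t .
\end{equation}
If $u$ did not move, this would be an implicit Euler step of length $1/\rho$ for
the flow $-\dot x\in F(x)+M(x)$. GD follows the same flow with steps of length at
most $2/L$, so ADMM would need about $\rho\HH_G/L$ iterations. This is the first
term. The second term is the time that the dual variable $u$ needs to relax. These
two terms already appear in the symmetric problem of \cite{FBTop}, and balancing
them gives the square root.

The third term is the time needed to remove oscillations that are too fast for the
comparison with the flow to be accurate. For gradients, an oscillation of $x$ forces
a comparable oscillation of $u$, which is damped by cocoercivity. Accordingly, for
$K=1$ the third term is at most the sum of the other two. Without symmetry, $x$ can
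rotate while $u$ stays small. A rotation by an angle $\omega$ per step then decays
at a rate of order
\begin{equation}\label{eq:heuristic}
\omega^2+\frac{\omega}{K}+\frac{\rho}{L\HH_G\,\omega^2}.
\end{equation}
The minimum of \eqref{eq:heuristic} over $\omega$ is, up to a constant, the
reciprocal of the third term.

\subsection{Graphs that attain the bound}

We now build networks that contain such a rotation for every value of $\rho$. Fix an
integer $\ell\ge150$ and an even integer $g\ge4$, and let $J$ be the least positive
integer with $2^{J-1}g\ge\ell^3$. The graph $\G_{\ell,g}$ has vertices $(i,k,j)$,
where $0\le i<J$, $k\in\mathbb{Z}_g$ and $j\in\mathbb{Z}_\ell$. It has three kinds
of function nodes:
\begin{enumerate}[label=(\alph*)]
\item undirected edges of unit weight between $(i,k,j)$ and $(i,k,j+1)$;
\item for each $i$ and each $j\ne0$, the directed cycle formed by the edges
$(i,k,j)\to(i,k+1,j)$, with weight $2^{-i}$;
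\item undirected edges of unit weight forming a $3$-regular expander on the $Jg$
vertices with $j=0$.
\end{enumerate}
In (c) we use that $3$-regular graphs of every even order at least four exist with
spectral gap bounded below by a universal constant \cite{Bollobas}. Each vertex
belongs to three or five function nodes. The simplest case is $g=2\ell^3$. Then
$J=1$, and $\G_{\ell,g}$ is an unweighted torus with undirected columns and directed
rows, in which one row has been replaced by an expander.

\begin{theorem}[Matching lower bound]\label{th:lower}
There are universal constants $c,C>0$ such that consensus over $\G_{\ell,g}$ has
$c\ell^2\le\HH_G^\star\le C\ell^2$ and, for all $\rho>0$ and $\gamma\in(0,2)$,
\begin{equation}\label{eq:lower}
2\HH_A\ge\frac{1}{1-\tau_A}\ge c\,\Psi(\rho/2,\ell^2,g).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By Lemma~\ref{th:constants}, taking
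$g=4\lfloor K\rfloor$ shows that \eqref{eq:upper} is tight in all three arguments of
$\Psi$. Taking $g=2\ell^3$ shows the same for $K=\infty$.

\section{Comparison with Gradient Descent}
\label{sec:gd}

It remains to minimize \eqref{eq:Psi} over the penalty. The results of this section
are proved in Appendix~\ref{app:speedup}.

\begin{theorem}[ADMM speedup]\label{th:speedup}
Consider any problem \eqref{eq:problem} with sector constant $K\in[1,\infty]$ and
$\HH_G^\star<\infty$. For each $\gamma\in(0,2)$, the penalty
\begin{equation}\label{eq:rhostar}
\rho^\star=L\min\big\{(K/\HH_G^\star)^{1/2},\ (\HH_G^\star)^{-1/3}\big\}
\end{equation}
gives
\begin{equation}\label{eq:speedup}
\HH_A\le C\min\big\{(K\HH_G^\star)^{1/2},\ (\HH_G^\star)^{2/3}\big\},
\end{equation}
where $C$ depends only on $\gamma$. For consensus over $\G_{\ell,g}$, the reverse
inequality holds with $K=g$ and a universal constant, for every $\rho$ and $\gamma$.
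\end{theorem}

For convex minimization we have $K=1$, and \eqref{eq:speedup} is the square root
law. On a balanced directed graph the speedup deteriorates as the cycles get longer.
The deterioration stops when their length reaches $(\HH_G^\star)^{1/3}$, and beyond
this point the exponent is $2/3$. Under \eqref{eq:growth} one may replace
$\HH_G^\star$ by $\kappa=L/\mu$ in both \eqref{eq:rhostar} and \eqref{eq:speedup}.

\begin{corollary}\label{th:false}
Inequality \eqref{eq:conj} does not extend to directed graphs. The graphs
$\G_{\ell,2\ell^3}$ are unweighted and have in- and out-degrees at most five, and
they satisfy
\begin{equation}
1-\tau_G^\star\ge c\,\ell^{-2},\qquad 1-\tau_A^\star=\Theta(\ell^{-4/3}).
\end{equation}
The first bound also holds if GD is defined by $z^{t+1}=(I-\alpha\LL)z^t$, as in
\cite{FBTop}.
\end{corollary}

The orientation of the rows is responsible for this. If each $Q_a$ is replaced by
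its symmetric part, the constant in \eqref{eq:growth} does not change, and
Theorem~\ref{th:speedup} gives $\HH_A^\star=O(\ell)$.

The rotating modes move quickly even though they decay slowly, so they can be
removed by pulling the iterates towards a fixed anchor. One epoch of
\emph{anchored ADMM} is Halpern's iteration
\begin{equation}\label{eq:halpern}
n^{t+1}=\frac{1}{t+2}\,n^0+\frac{t+1}{t+2}\,\big(n^t-2R(n^t)\big),
\end{equation}
and the last iterate of an epoch is the anchor of the next one. It uses the same
local problems and the same communication as \eqref{eq:admm}.

\begin{theorem}[Recovering the square root]\label{th:anchor}
There is a universal constant $C$ with the following property. For any problem
\eqref{eq:problem} with $\HH_G^\star<\infty$, and with
$\rho=L(\HH_G^\star)^{-1/2}$, each epoch of
$\lceil C(\HH_G^\star)^{1/2}\rceil$ steps of \eqref{eq:halpern} reduces the distance
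to the fixed points of ADMM by at least one half.
\end{theorem}

Table~\ref{tb:summary} collects the resulting convergence times.

\begin{table}
\def\arraystretch{1.3}
\begin{tabular}{@{}l@{\qquad}c@{\qquad}c@{\qquad}c@{}}
\toprule[1pt]
 & $K=1$ & $1\le K<\infty$ & $K=\infty$\\
\midrule[0.5pt]
ADMM, $\rho=L\HH^{-1/2}$ & $\HH^{1/2}$ &
$\min\{K^{2/3}\HH^{1/2},\HH^{3/4}\}$ & $\HH^{3/4}$\\
ADMM, best $\rho$ & $\HH^{1/2}$ &
$\min\{K^{1/2}\HH^{1/2},\HH^{2/3}\}$ & $\HH^{2/3}$\\
Anchored ADMM & $\HH^{1/2}$ & $\HH^{1/2}$ & $\HH^{1/2}$\\
\bottomrule[1pt]
\end{tabular}
\caption{\label{tb:summary}
Convergence times, up to constants, over the problems with sector constant $K$ on
which GD has convergence time $\HH$. The first two rows are exact worst case orders,
by Theorems~\ref{th:upper} and \ref{th:lower}. The last row is the upper bound of
Theorem~\ref{th:anchor}.}
\end{table}

\section{Final Remarks}
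\label{sec:conclusion}

We compared ADMM with GD on all monotone inclusions with a cocoercive term. The
speedup is always polynomial, and its worst case exponent is exactly $2/3$; see
Theorem~\ref{th:speedup}. The square root suggested by Markov chain lifting holds
when the sector constant is bounded, and it holds in general once ADMM is anchored.
For directed networks, our bounds involve two features of the topology: the
convergence time of the random walk, and the length of the cycles into which the
graph is split.

Some questions remain. We did not optimize constants, so we have no analogue of the
exact formulas of \cite{FBTop} and no rule for the best $\gamma$. Our lower bound
concerns a single penalty that is fixed in time. We do not know whether penalties
that vary in time, or across the network, can always recover the square root without
anchoring. Finally, we count the solution of a local problem as one step. If a long
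cycle must itself be handled by messages between neighbors, that communication is an
additional cost.

\appendix

\section{Proofs of Lemma~\ref{th:basic} and Lemma~\ref{th:constants}}
\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{th:basic}]
If $x,x'\in\Z$, then $-F(x)\in M(x)$ and $-F(x')\in M(x')$. Monotonicity of $M$ gives
$\ip{F(x)-F(x')}{x-x'}\le0$, so $F(x)=F(x')$ by \eqref{eq:coco}. Next, $R(n)=0$ means
$s=x$, which is equivalent to $-F(x)\in M(x)$. Since $n=x+F(x)/\rho$, this identifies
the fixed points.

The lower bounds on $\ip{\delta u}{\delta x}$ and $\ip{\delta w}{\delta s}$ restate
\eqref{eq:coco} and the monotonicity of $M$. From \eqref{eq:uwR} we have $n-R=s+u$,
so
\[
\ip{\delta R}{\delta n}-\|\delta R\|^2
=\ip{\delta u+\delta w}{\delta s}+\ip{\delta x-\delta s}{\delta u}
=\ip{\delta u}{\delta x}+\ip{\delta w}{\delta s}\ge0 .
\]
Expanding $\|\delta n-\gamma\,\delta R\|^2$ gives \eqref{eq:basic}. The last claim
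follows from $\delta n=\delta x+\delta u$ and $\ip{\delta u}{\delta x}\ge0$.
\end{proof}

\paragraph*{Normalization.}
Replace $(F,M,\rho,\alpha)$ by $((F-F^\star)/L,\,(M+F^\star)/L,\,\rho/L,\,\alpha L)$.
This leaves GD and the sector constant unchanged, and it translates the state $n$ by
a fixed vector. In the proofs of all upper bounds we may therefore assume
\begin{equation}\label{eq:normal}
L=1,\qquad F^\star=0 .
\end{equation}
Both algorithms then have $\Z$ as their set of fixed points, and at a fixed point
$x=s=n$ and $u=w=0$. We write $d(\cdot)$ for the distance to $\Z$. This function is
convex and $1$-Lipschitz. Both iterations are nonexpansive, so neither $d$ nor the
length of a step increases along a trajectory.

The next lemma compares approximate solutions of the flow $-\dot x\in F(x)+M(x)$ in
which $F$ and $M$ are evaluated at different points. Thanks to cocoercivity, the
mismatch enters only through its square.

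\begin{lemma}\label{th:curves}
Let $L=1$. If $f\in F(x)+M(s)$ and $f'\in F(x')+M(s')$, then
\begin{equation}\label{eq:static}
\ip{f-f'}{s-s'}\ge-\tfrac14\|(x-s)-(x'-s')\|^2 .
\end{equation}
Consequently, let $X$ and $X'$ be curves whose derivatives at some time satisfy
$-\dot X\in F(x)+M(s)$ and $-\dot X'\in F(x')+M(s')$. At that time,
\begin{equation}\label{eq:curves}
\frac{\mathrm d}{\mathrm dt}\|X-X'\|^2\le\|x-s\|^2+\|x'-s'\|^2
+2\big(\|\dot X\|+\|\dot X'\|\big)\big(\|X-s\|+\|X'-s'\|\big).
\end{equation}
\end{lemma}
\begin{proof}
Put $\phi=F(x)-F(x')$ and $e=(x-s)-(x'-s')$. By monotonicity of $M$ and
\eqref{eq:coco},
\[
\ip{f-f'}{s-s'}\ge\ip{\phi}{x-x'-e}\ge\|\phi\|^2-\|\phi\|\|e\|\ge-\tfrac14\|e\|^2 .
\]
For the second claim, write the derivative as
\[
2\ip{\dot X-\dot X'}{s-s'}+2\ip{\dot X-\dot X'}{(X-s)-(X'-s')}.
\]
By \eqref{eq:static} the first term is at most
$\frac12\|e\|^2\le\|x-s\|^2+\|x'-s'\|^2$. The second is bounded by the
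Cauchy--Schwarz inequality.
\end{proof}

We will often apply this to GD. Let $Y$ be the piecewise linear curve with
$Y(j\alpha)=y^j$. On its $j$th piece, \eqref{eq:gd} gives
$-\dot Y\in F(y^j)+M(y^{j+1})$. If $\|y^1-y^0\|\le\alpha\sigma$, then on every piece
\begin{equation}\label{eq:gdcurve}
\|\dot Y\|\le\sigma,\qquad \|y^j-y^{j+1}\|\le\alpha\sigma,\qquad
\|Y-y^{j+1}\|\le\alpha\sigma .
\end{equation}
One can take $\sigma=\|f\|$ for any $f\in F(y^0)+M(y^0)$. Indeed,
$y^0=(I+\alpha M)^{-1}(y^0-\alpha F(y^0)+\alpha f)$, and the resolvent is
nonexpansive.

\begin{proof}[Proof of Lemma~\ref{th:constants}]
(i) For the subdifferential of a convex function $\varphi$, translate and subtract
an affine function so that $x_0=f_0=0$ and $\varphi\ge\varphi(0)=0$. Then
\[
\ip{f_1}{x_2}\le\ip{f_1}{x_1}+\varphi(x_2)-\varphi(x_1)\le\ip{f_1}{x_1}+\ip{f_2}{x_2}.
\]
In the consensus problem $M$ is a subdifferential. The matrix $Q$ is normal, and its
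nonzero eigenvalues have the form $\lambda=c_a(1-e^{\mathrm i\theta})$ with
$2\pi/g\le|\theta|\le\pi$. They satisfy
$|\lambda|/\re\lambda=1/|\sin(\theta/2)|\le g/2$. Expanding in an orthonormal
eigenbasis gives $\ip{Qx}{y}\le\frac g4(\ip{Qx}{x}+\ip{Qy}{y})$.

(ii) Assume \eqref{eq:normal}, so that $\alpha=1$ and $\mu\le1$. Let
$y^\star=\Pi y^0$. Apply \eqref{eq:static} to
$y^j-y^{j+1}\in F(y^j)+M(y^{j+1})$ and $0\in F(y^\star)+M(y^\star)$. This gives
\[
\|y^j-y^\star\|^2\ge\|y^{j+1}-y^\star\|^2+\tfrac12\|y^j-y^{j+1}\|^2 .
\]
Hence $\sigma=\|y^t-y^{t-1}\|$ satisfies $\sigma^2\le2d(y^0)^2/t$. Since $F$ is
$1$-Lipschitz, $F(y^t)+M(y^t)$ contains a vector of norm at most $2\sigma$.

Let $p^0=y^t$ and $p^{j+1}=(I+F+M)^{-1}p^j$. The steps of this sequence have length
at most $2\sigma$. If $p^{j+1}\notin\Z$, let $\nu$ be the unit vector in the
direction of $p^{j+1}-\Pi p^{j+1}$. Convexity of $\Z$ and \eqref{eq:growth} give
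\[
d(p^j)\ge\ip{p^j-\Pi p^{j+1}}{\nu}
=d(p^{j+1})+\ip{p^j-p^{j+1}}{\nu}\ge(1+\mu)\,d(p^{j+1}).
\]
Thus $d(p^k)\le d(y^0)/4$ for $k=\lceil2/\mu\rceil$. Applying \eqref{eq:curves} to the
linear interpolations of $y^{t+j}$ and $p^j$ gives
$\|y^{t+k}-p^k\|^2\le19k\sigma^2$. For $t=608k$ this is at most $d(y^0)^2/16$. Hence
$d(y^{t+k})\le d(y^0)/2$, and $\HH_G\le609k$.
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}
\label{app:upper}

Throughout this appendix we assume \eqref{eq:normal}, so that $\rho\le1$ and
$\alpha\le2$, and we set
\begin{equation}
N=\lceil8\rho\HH_G\rceil .
\end{equation}
The proof has two parts. Lemmas~\ref{th:shadow} and \ref{th:slow} show that ADMM
converges quickly from a state with a small residual. Lemmas~\ref{th:displacement}
and \ref{th:resolvent} show that every trajectory soon passes close to such a state.

\begin{lemma}\label{th:shadow}
Let $\gamma=1$, $r=\|R(n^0)\|$ and $e^k=u^{k+1}-u^k$. There is a universal constant
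$C$ such that, for every $k\ge0$,
\begin{equation}\label{eq:shadow}
d(x^{k+N})\le\frac{d(x^k)}{16}+C\sqrt{E_k},\qquad
E_k=Nr^2+\frac N\rho\|e^k\|^2+\frac1\rho\sum_{j=k}^{k+N-1}\|e^j\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Since $n^{j+1}=s^j+u^j$, we have $x^{j+1}=s^j-e^j$ and $x^j-x^{j+1}=u^{j+1}+w^j$.
Therefore
\[
f^j:=\rho\,(x^j-x^{j+1})\in F(x^{j+1})+M(s^j),
\]
which is \eqref{eq:euler}. All steps $n^j-n^{j+1}=x^j-s^j$ have length at most $r$.
By Lemma~\ref{th:basic}, it follows that $\|f^j\|\le\rho r$ and $\|e^j\|\le r$.

Put $\lambda=N/\rho\ge8\HH_G$. Let $X$ be the piecewise linear curve on $[0,\lambda]$
with $X((j-k)/\rho)=x^j$ for $k\le j\le k+N$. On the piece from $x^j$ to $x^{j+1}$ we
have $-\dot X=f^j$. We also have $\|X-s^j\|\le r$ there, because this holds at both
endpoints.

We now choose a nearby starting point from which GD moves slowly. Let
\[
y^0=\big(I+\lambda(F+M)\big)^{-1}(s^k+\lambda f^k),\qquad
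f'=f^k+\frac{s^k-y^0}{\lambda}\in F(y^0)+M(y^0).
\]
Inequality \eqref{eq:static} for $f^k$ and $f'$ reads
$\|s^k-y^0\|^2/\lambda\le\|e^k\|^2/4$. Thus
\begin{equation}\label{eq:start}
\|x^k-y^0\|\le r+\tfrac12\sqrt\lambda\,\|e^k\|\le\tfrac32\sqrt{E_k},\qquad
\sigma:=\|f'\|\le\rho r+\frac{\|e^k\|}{2\sqrt\lambda}\le\tfrac32 r .
\end{equation}
Let $Y$ be the curve of GD started at $y^0$. By \eqref{eq:curves} and
\eqref{eq:gdcurve}, on the piece from $x^j$ to $x^{j+1}$ and away from breakpoints,
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\|X-Y\|^2
&\le\|e^j\|^2+4\sigma^2+2(\rho r+\sigma)(r+2\sigma)\\
&\le\|e^j\|^2+8\rho r^2+14\sigma r
\le\|e^j\|^2+22\rho r^2+\frac{7r\|e^k\|}{\sqrt\lambda}.
\end{align*}
Each piece has duration $1/\rho$, and
$2r\sqrt\lambda\,\|e^k\|\le r^2+\lambda\|e^k\|^2\le E_k$. Integrating and using
\eqref{eq:start}, we obtain $\|x^{k+N}-Y(\lambda)\|^2\le CE_k$.

Finally, $\lambda/\alpha\ge4\HH_G$, so $Y(\lambda)$ is a convex combination of GD
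iterates with indices at least $4\HH_G$. Hence
$d(Y(\lambda))\le d(y^0)/16\le\big(d(x^k)+\frac32\sqrt{E_k}\big)/16$, and the claim
follows.
\end{proof}

\begin{lemma}\label{th:slow}
Let $m\ge\max\{N,384/\rho\}$ be an integer, and let
\begin{equation}\label{eq:h}
h=\bigg\lceil\sqrt{m+\frac{N}{\rho^2m}}\,\bigg\rceil .
\end{equation}
There is a universal constant $C_1$ such that, for every $\gamma\in(0,2)$ and every
initial state,
\begin{equation}\label{eq:slow}
d(n^t)\le\tfrac18\,d(n^0)+C_1h\,\|R(n^0)\|\qquad\mbox{for all $t\ge2m/\gamma$}.
\end{equation}
\end{lemma}
\begin{proof}
Let $r=\|R(n^0)\|$, and suppose first that $\gamma=1$. Apply \eqref{eq:basic} to the
pairs $(n^k,n^{k+1})$, and also to the pairs $(n^k,\Pi n^0)$. Summing over $k$ gives
\[
\sum_{k\ge0}\|e^k\|^2\le\frac{r^2}{2\rho},\qquad
\sum_{k\ge0}\|u^k\|^2\le\frac{d(n^0)^2}{2\rho}.
\]
Averaging over $0\le k<m$, we find
\[
\frac1m\sum_{k<m}E_k\le r^2\Big(N+\frac{N}{\rho^2m}\Big)\le h^2r^2,\qquad
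\frac1m\sum_{k<m}\|u^{k+N}\|^2\le\frac{d(n^0)^2}{768}.
\]
By Markov's inequality, some $k<m$ satisfies both $E_k\le3h^2r^2$ and
$\|u^{k+N}\|\le d(n^0)/16$. We also have $d(x^k)\le d(n^k)\le d(n^0)$. Since $n=x+u$,
Lemma~\ref{th:shadow} gives
\begin{equation}\label{eq:slow1}
d(n^{2m})\le d(n^{k+N})\le d(x^{k+N})+\|u^{k+N}\|\le\tfrac18\,d(n^0)+Chr .
\end{equation}

Now let $\gamma$ be arbitrary. By Lemma~\ref{th:basic}, $R$ satisfies \eqref{eq:coco}
with constant $1$. ADMM with relaxation $\gamma$ is therefore GD with step size
$\gamma$ for the pair of operators $(R,0)$. Apply \eqref{eq:curves} and
\eqref{eq:gdcurve} for this pair to the two curves that start at $n^0$ and have step
sizes $1$ and $\gamma$. Their squared distance grows at rate at most
$r^2+4r^2+2(2r)(3r)=17r^2$. At time $2m$ they are thus within $r\sqrt{34m}$ of each
other. The iterate with index $\lceil2m/\gamma\rceil$ lies within $2r$ of the second
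curve at that time. Since $\sqrt m\le h$, \eqref{eq:slow} follows from
\eqref{eq:slow1}.
\end{proof}

The following lemma is the only place where the sector constant is used.

\begin{lemma}\label{th:displacement}
There is a constant $C$, depending only on $\gamma$, such that for every integer
$k\ge1$,
\begin{equation}\label{eq:displacement}
V_k:=\sum_{t\ge0}\|n^{t+k}-n^t\|^2\le C\min\{k^2,\ Kk+1/\rho\}\,d(n^0)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Translate so that $\Pi n^0=0$. Write $d_0=\|n^0\|$, $R^t=R(n^t)$ and
$P_t=\ip{u^t}{x^t}+\ip{w^t}{s^t}$. By \eqref{eq:basic}, $\|n^t\|$ is nonincreasing and
\begin{equation}\label{eq:sums}
\sum_t\|R^t\|^2\le\frac{d_0^2}{\gamma(2-\gamma)},\qquad
\sum_tP_t\le\frac{d_0^2}{2\gamma},\qquad
U^2:=\sum_t\|u^t\|^2\le\frac{d_0^2}{2\gamma\rho}.
\end{equation}
Since $n^t-n^{t+k}=\gamma\sum_{j=0}^{k-1}R^{t+j}$, the first bound gives
$V_k\le Ck^2d_0^2$. In particular $V_k$ is finite.

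Suppose that $K<\infty$. Apply \eqref{eq:sector} to $F$ and to $M$ with base point
$(0,0)$, and add the results:
\[
\ip{u^{t+j}}{x^t}+\ip{w^{t+j}}{s^t}\le K(P_t+P_{t+j}).
\]
Substituting $w=R-u$, $s=x-R$ and $x=n-u$ turns this into
\begin{equation}\label{eq:shifted}
\ip{R^{t+j}}{n^t}\le K(P_t+P_{t+j})+\ip{R^{t+j}}{R^t}
+\ip{R^{t+j}}{u^t}-\ip{u^{t+j}}{R^t}.
\end{equation}
On the other hand, $\|n^{t+k}\|\le\|n^t\|$ implies
\[
\|n^{t+k}-n^t\|^2\le2\ip{n^t-n^{t+k}}{n^t}=2\gamma\sum_{j=0}^{k-1}\ip{R^{t+j}}{n^t}.
\]
We sum \eqref{eq:shifted} over $t\ge0$ and $0\le j<k$. By \eqref{eq:sums}, the sums on
its right-hand side converge absolutely. The last two terms telescope:
\begin{align*}
\gamma\sum_{t,j}\ip{R^{t+j}}{u^t}&=\sum_{t\ge0}\ip{n^t-n^{t+k}}{u^t}\le U\sqrt{V_k},\\
-\gamma\sum_{t,j}\ip{u^{t+j}}{R^t}
&=\sum_{i\ge0}\ip{u^i}{n^{i+1}-n^{\max\{i+1-k,0\}}}\le U\sqrt{V_k+4kd_0^2}.
\end{align*}
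In the second line, each of the first $k-1$ differences has norm at most $2d_0$, and
the others are the differences that appear in $V_k$. Altogether,
\[
V_k\le2Kk\,d_0^2+\frac{2k}{2-\gamma}\,d_0^2+4U\sqrt{V_k+4kd_0^2}.
\]
The last term is at most $\frac12V_k+2kd_0^2+8U^2$. Since $K\ge1$, we conclude that
$V_k\le C(Kk+1/\rho)d_0^2$.
\end{proof}

\begin{lemma}\label{th:resolvent}
Let $h\ge1$ be an integer, $\hat n^t=(I+hR)^{-1}n^t$ and
$\xi^t=n^t-\hat n^t=hR(\hat n^t)$. Then
\begin{equation}\label{eq:resolvent}
\sum_{t\ge0}\|\xi^t\|^2\le(1+1/\gamma)^2\max_{1\le k\le h}V_k .
\end{equation}
\end{lemma}
\begin{proof}
Fix $t$, and write $\xi=\xi^t$ and $\Delta_k=n^{t+k}-n^t$. Then
$n^{t+k}-\hat n^t=\xi+\Delta_k$. One step of ADMM sends $\hat n^t$ to
$\hat n^t-\gamma\xi/h$. By nonexpansiveness,
$\|\xi+\Delta_k+\gamma\xi/h\|\le\|\xi+\Delta_{k-1}\|$, and hence
\[
\|\xi+\Delta_k\|^2+\frac{2\gamma}{h}\ip{\xi}{\xi+\Delta_k}\le\|\xi+\Delta_{k-1}\|^2 .
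\]
Summing over $1\le k\le h$ and dropping the term $\|\Delta_h\|^2$ gives
\[
\gamma\|\xi\|^2\le-\ip{\xi}{\Delta_h}-\frac\gamma h\sum_{k=1}^h\ip{\xi}{\Delta_k}.
\]
Therefore $\|\xi\|\le\|\Delta_h\|/\gamma+h^{-1}\sum_{k=1}^h\|\Delta_k\|$. The claim
follows from the triangle inequality in $\ell^2$ with respect to $t$.
\end{proof}

We can now prove the main theorem. Under \eqref{eq:normal} it states that
$\HH_A\le C\,\Psi(\rho,\HH_G,K)$.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Constants in this proof may depend on $\gamma$. Set
\[
\Lambda=\min\big\{(N/\rho^2)^{1/2},\ (K^2N/\rho^2)^{1/3}\big\},\qquad
m=\lceil N+384/\rho+\Lambda\rceil,
\]
and define $h$ by \eqref{eq:h}. We claim that
\begin{equation}\label{eq:burn}
\min\{h^2,\ Kh+1/\rho\}\le Cm .
\end{equation}
Let $h_0^2=N/(\rho^2m)$. If $h_0^2\le m$, then $h^2\le Cm$. Otherwise $h\le Ch_0$ and
$m<(N/\rho^2)^{1/2}$. Since $m\ge\Lambda$, we must then have $m^3\ge K^2N/\rho^2$,
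which says that $Kh_0\le m$. This proves \eqref{eq:burn}.

Lemmas~\ref{th:displacement} and \ref{th:resolvent} now give
$\sum_t\|\xi^t\|^2\le Cm\,d(n^0)^2$. Hence there is a time $t\le C'm$ at which
\[
\|\xi^t\|\le\frac{3\,d(n^0)}{8(2+C_1)} .
\]
Start a second trajectory of ADMM at $\hat n^t$. It stays within $\|\xi^t\|$ of the
trajectory from $n^t$, and its initial residual has norm $\|\xi^t\|/h$. By
Lemma~\ref{th:slow}, after $t'=\lceil2m/\gamma\rceil$ further steps,
\[
d(n^{t+t'})\le\|\xi^t\|+\tfrac18\big(d(n^0)+\|\xi^t\|\big)+C_1\|\xi^t\|
\le\tfrac12\,d(n^0).
\]
Since $d$ does not increase along the trajectory, $\HH_A\le Cm$.

It remains to compare $m$ with $\Psi$. If $\rho\HH_G\ge1$, then $N\le9\rho\HH_G$ and
$N/\rho^2\le9\HH_G/\rho$. If $\rho\HH_G<1$, then $N\le8$ and $\Lambda\le3/\rho$. In
both cases $m\le C\,\Psi(\rho,\HH_G,K)$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}
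\label{app:lower}

In this appendix $L=2$ and all constants are universal. We set
\begin{equation}
q=4\sin^2(\pi/\ell),\qquad\mbox{so that}\qquad
16\,\ell^{-2}\le q\le40\,\ell^{-2}\le1/512 .
\end{equation}
We first give a way to produce eigenvalues of $T_A$.

\begin{lemma}\label{th:mode}
Let $x$ be a complex vector and $u=Qx/\rho$, with $x+u\ne0$. Let $\zeta\ne0$ be a
complex number with $\re\zeta\le0$. If
\begin{equation}\label{eq:modecond}
x+\zeta u\in\range S\qquad\mbox{and}\qquad S^\top(u+\zeta x)=0,
\end{equation}
then, for every $\gamma\in(0,2)$,
\begin{equation}\label{eq:modebound}
1-\tau_A\le4|\re\zeta|+|\zeta|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Put $n=x+u$, so that $An=x$ and $(2A-I)n=x-u$. We have
\[
(1-\zeta)(x-u)=(x+\zeta u)-(u+\zeta x),\qquad
(1+\zeta)\,n=(x+\zeta u)+(u+\zeta x).
\]
By \eqref{eq:modecond}, the reflection $2B-I$ maps the first vector to the second.
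Thus $(2B-I)(2A-I)n=\nu n$, where $\nu=(1+\zeta)/(1-\zeta)\ne1$. With $a=\gamma/2$ we
can write $T_A=(1-a)I+a(2B-I)(2A-I)$, so $\lambda=1-a+a\nu\ne1$ is an eigenvalue of
$T_A$. Finally,
\[
1-|\lambda|^2=a(1-|\nu|^2)+a(1-a)|1-\nu|^2
=\frac{4a|\re\zeta|+4a(1-a)|\zeta|^2}{|1-\zeta|^2}.
\]
The claim follows from $|1-\zeta|\ge1$ and $1-\tau_A\le1-|\lambda|\le1-|\lambda|^2$.
\end{proof}

\begin{lemma}\label{th:dispersion}
Consider $\G_{\ell,g}$. Let $0\le i<J$, let $\theta$ be a multiple of $2\pi/g$, and
put $b=2^{-i}(1-e^{\mathrm i\theta})/\rho$. Let $\zeta\ne0$, with $\re\zeta\le0$, be a
root of
\begin{equation}\label{eq:dispersion}
\Phi(\zeta)=\frac{3\zeta}{1-\zeta^2}+\frac{q}{\rho+2\zeta}+\frac{b}{1+\zeta b}
\end{equation}
at which no denominator vanishes. Then \eqref{eq:modebound} holds. It also holds for
$\zeta=-\rho/2$.
\end{lemma}
\begin{proof}
Let $z_{ikj}=e^{\mathrm i\theta k}\sin(2\pi j/\ell)$ for the given $i$, and let $z$ be
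zero for all other values of the first index. Since $z$ vanishes when $j=0$, we have
$\D z=3z$.

Write $z_a$ for the block of $Sz$ that belongs to the function node $a$. Define
$u_a=Q_az_a/(\rho+2\zeta)$ on undirected edges, and $u_a=b\,z_a/(1+\zeta b)$ on the
directed cycles of type (b). Let $x=Sz-\zeta u$. On undirected edges $Q_a^2=2Q_a$,
and on the directed cycles $Q_az_a=\rho b\,z_a$. In both cases it follows that
$Q_ax_a=\rho u_a$.

The expander edges have $z_a=0$. The edges of type (a) satisfy
$2z_{ikj}-z_{ik,j-1}-z_{ik,j+1}=q\,z_{ikj}$ at every vertex. Hence
\[
S^\top(u+\zeta x)=(1-\zeta^2)S^\top u+\zeta\D z=(1-\zeta^2)\,\Phi(\zeta)\,z=0 .
\]
Moreover $(1+\zeta)B(x+u)=Sz\ne0$, so Lemma~\ref{th:mode} applies.

For the last claim, fix $i$ and $k$. Let $x_a=(1,-1)$ on each edge from $(i,k,j)$ to
$(i,k,j+1)$, and let $x$ be zero elsewhere. Then $S^\top x=0$ and $u=2x/\rho$. Thus
\eqref{eq:modecond} holds with $\zeta=-\rho/2$, and $x+u\ne0$.
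\end{proof}

The next lemma finds the slowly decaying rotation.

\begin{lemma}\label{th:root}
Let $\omega=|b|$. Suppose that $0\le\re b\le\omega/\sqrt2$ and
$20q\le\omega^2\le1/16$. Then $\Phi$ has a root as in Lemma~\ref{th:dispersion} with
\begin{equation}
|\zeta|\le\omega/2,\qquad 0\le-\re\zeta\le\frac{8q\rho}{\omega^2}+\re b .
\end{equation}
\end{lemma}
\begin{proof}
Consider the disc $|\zeta+b/3|\le\omega/10$. Since $|\im b|\ge\omega/\sqrt2$, on this
disc
\[
|\zeta|\le\omega/2\le1/8,\qquad|\im\zeta|\ge\omega/8,\qquad
|\rho+2\zeta|\ge\omega/4,\qquad|\zeta b|\le1/32 .
\]
In particular $\zeta\ne0$ and no denominator of $\Phi$ vanishes there. Moreover,
\[
|\Phi(\zeta)-(3\zeta+b)|\le\frac{3|\zeta|^3}{1-|\zeta|^2}+\frac{4q}{\omega}
+\frac{|\zeta|\omega^2}{1-|\zeta b|}\le\omega^3+\frac\omega5<\frac{3\omega}{10}.
\]
On the boundary of the disc $|3\zeta+b|=3\omega/10$, so Rouch\'e's theorem gives a
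root inside it. Taking the real part of $\Phi(\zeta)=0$ yields
\[
-\re\zeta\,\bigg(\frac{3(1-|\zeta|^2)}{|1-\zeta^2|^2}+\frac{2q}{|\rho+2\zeta|^2}
+\frac{\omega^2}{|1+\zeta b|^2}\bigg)
=\frac{q\rho}{|\rho+2\zeta|^2}+\frac{\re b}{|1+\zeta b|^2}.
\]
The factor in parentheses is at least $2$. The right-hand side lies between $0$ and
$16q\rho/\omega^2+2\re b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{Gradient descent.} Let $z$ be a real vector, and let $\bar z$ be its average
over the vertices with $j=0$. Writing
$z_{ikj}-\bar z=(z_{ikj}-z_{ik0})+(z_{ik0}-\bar z)$, we get
\begin{equation}\label{eq:poincare}
\sum_{i,k,j}(z_{ikj}-\bar z)^2
\le2\ell^2\sum_{i,k,j}(z_{ik,j+1}-z_{ikj})^2+2\ell\sum_{i,k}(z_{ik0}-\bar z)^2
\le C\ell^2\,z^\top\LL z .
\end{equation}
The last step uses the spectral gap of the expander, and the fact that each function
node contributes a nonnegative amount to $z^\top\LL z$. For $y=Sz$, the left-hand
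side of \eqref{eq:growth} equals $z^\top\LL z$. Since $\D\le5I$, condition
\eqref{eq:growth} holds with $\mu=c\ell^{-2}$, and Lemma~\ref{th:constants} gives
$\HH_G^\star\le C\ell^2$. Conversely, $z_{ikj}=\sin(2\pi j/\ell)$ is an eigenvector of
GD with eigenvalue $1-\alpha q/3$. By \eqref{eq:Htau}, $\HH_G^\star\ge c\ell^2$.

\emph{The first two terms of $\Psi$.} The value $\zeta=-\rho/2$ in
Lemma~\ref{th:dispersion} gives
\begin{equation}\label{eq:small}
1-\tau_A\le3\rho\qquad\mbox{for $\rho\le2$}.
\end{equation}
If $\rho^2\ge4q$, take $\theta=0$, so that $b=0$. Then $\Phi$ is continuous on
$[-q/\rho,0]$, with $\Phi(0)>0$ and $\Phi(-q/\rho)\le-3q/\rho+2q/\rho<0$. It has a
root in this interval, and so $1-\tau_A\le5q/\rho$. If $\rho^2<4q$, we use
\eqref{eq:small} instead. In either case,
\begin{equation}\label{eq:large}
1-\tau_A\le12\,q/\rho\qquad\mbox{for all $\rho>0$}.
\end{equation}
For $\rho\ge2$ the first term of $\Psi(\rho/2,\ell^2,g)$ is the largest, and
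\eqref{eq:large} proves \eqref{eq:lower}. From now on $\rho\le2$.

\emph{The third term of $\Psi$.} Let
$\omega_0=\min\{(q\rho)^{1/4},(gq\rho)^{1/3}\}$, which is at most $1/4$. The third
term has the same order as $\omega_0^2/(q\rho)$. In view of \eqref{eq:small} and
\eqref{eq:large}, it remains to show that
\begin{equation}\label{eq:middle}
1-\tau_A\le C\,q\rho/\omega_0^2 .
\end{equation}
If $\omega_0^2<80q$, this follows from \eqref{eq:small}. Suppose that
$\omega_0^2\ge80q$. Then $\rho\ge\omega_0^4/q\ge q$, and so
\[
2\pi\ell^{-3}\le q^{3/2}\le\rho\,\omega_0\le1/2 .
\]
Consider the numbers $\rho|b|=2^{1-i}\sin(\theta/2)$ for the following pairs
$(i,\theta)$. First take $\theta=2\pi/g$ and $i=J-1,\dots,0$. Then keep $i=0$ and take
$\theta=4\pi/g,6\pi/g,\dots,\pi$. This sequence increases, and each term is at most
twice the previous one. It starts at a value not exceeding $2\pi\ell^{-3}$, by the
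choice of $J$, and it ends at $2$. Hence one of these pairs has
$\omega=|b|\in[\omega_0/2,\omega_0]$.

For this pair, $\re b=\omega\sin(\theta/2)$. Either $\theta=2\pi/g$, or else $i=0$ and
$\sin(\theta/2)=\rho\omega/2\le\omega$. In both cases $\re b\le\omega/\sqrt2$ and
$\re b\le\pi\omega/g+\omega^2$. We also have $\omega^2\ge20q$. By
Lemmas~\ref{th:dispersion} and \ref{th:root},
\[
1-\tau_A\le C\Big(\frac{q\rho}{\omega_0^2}+\frac{\omega_0}{g}+\omega_0^2\Big).
\]
Since $\omega_0^3\le gq\rho$ and $\omega_0^4\le q\rho$, the first term is the largest.
This proves \eqref{eq:middle}. The first inequality in \eqref{eq:lower} is
\eqref{eq:Htau}.
\end{proof}

The orthogonal complement of the constant vectors is invariant under $Q$ and $B$,
and it contains all the eigenvectors used above. By \eqref{eq:poincare}, $F+M$ is
strongly monotone on it, with $\kappa$ of order $\ell^2$. The lower bounds therefore
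also hold among problems whose sum is strongly monotone, as stated in the
Introduction.

\section{Proofs of Theorem~\ref{th:speedup}, Corollary~\ref{th:false} and
Theorem~\ref{th:anchor}}
\label{app:speedup}

\begin{proof}[Proof of Theorem~\ref{th:speedup}]
For $\HH\ge1$, let $\beta^\star=\min\{(K/\HH)^{1/2},\HH^{-1/3}\}\le1$. Then
$\beta^\star\HH=\min\{(K\HH)^{1/2},\HH^{2/3}\}$. Since $\beta^\star\ge\HH^{-1/2}$, we
have $1/\beta^\star\le\beta^\star\HH$. Substituting in the two cases
$K\le\HH^{1/3}$ and $K\ge\HH^{1/3}$ shows that the third term of
$\Psi(\beta^\star,\HH,K)$ equals $\beta^\star\HH$. The first term of $\Psi$ increases
with $\beta$ and the third decreases. Therefore
\[
\beta^\star\HH\le\inf_{\beta>0}\Psi(\beta,\HH,K)\le\Psi(\beta^\star,\HH,K)
\le3\beta^\star\HH .
\]
The two claims now follow from Theorems~\ref{th:upper} and \ref{th:lower}. Under
\eqref{eq:growth}, Lemma~\ref{th:constants} gives
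$\Psi(\beta,\HH_G^\star,K)\le C\,\Psi(\beta,\kappa,K)$, so the same argument applies
with $\kappa$ in place of $\HH_G^\star$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{th:false}]
For $g=2\ell^3$, the infimum of $\Psi(\beta,\ell^2,g)$ over $\beta$ has order
$\ell^{4/3}$. The bounds on $\tau_A^\star$ and $\tau_G^\star$ follow from
Theorem~\ref{th:lower}, Theorem~\ref{th:speedup} and \eqref{eq:Htau}.

For the other definition of GD, note that
$\|\LL z\|^2\le5\|QSz\|^2\le10\,z^\top\LL z$. With $\alpha=1/10$ this gives
$\|z-\alpha\LL z\|^2\le\|z\|^2-z^\top\LL z/10$. The vectors orthogonal to the
constants form an invariant subspace, since the graph is balanced. On it, the last
expression is at most $(1-c\ell^{-2})\|z\|^2$ by \eqref{eq:poincare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:anchor}]
Assume \eqref{eq:normal}, and use the step size of GD that attains $\HH_G^\star$.
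Apply Lemma~\ref{th:slow} with $\gamma=1$ and $m=\lceil N+384/\rho\rceil$. Then
$h\le Cm$ and $m\le C(\HH_G^\star)^{1/2}$. In $2m$ steps, the trajectory from any
state $n$ moves by at most $2m\|R(n)\|$. Hence
\[
d(n)\le2m\|R(n)\|+\tfrac18\,d(n)+C_1h\|R(n)\|,
\]
which gives the error bound
\begin{equation}\label{eq:errorbound}
d(n)\le C_2\,(\HH_G^\star)^{1/2}\,\|R(n)\|\qquad\mbox{for all $n$},
\end{equation}
with a universal constant $C_2$.

Lieder \cite{Lieder} proved the following. If $T$ is nonexpansive with a fixed point
$n^\star$, and $n^{t+1}=\frac1{t+2}n^0+\frac{t+1}{t+2}T(n^t)$, then
$\frac12\|n^t-T(n^t)\|\le\|n^0-n^\star\|/(t+1)$. The map $T=I-2R$ is nonexpansive by
Lemma~\ref{th:basic}, so the iterates \eqref{eq:halpern} satisfy
$\|R(n^t)\|\le d(n^0)/(t+1)$. By \eqref{eq:errorbound}, $d(n^t)\le d(n^0)/2$ as soon as
$t+1\ge2C_2(\HH_G^\star)^{1/2}$.
\end{proof}

\end{document}
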